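\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{shuffle}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ASig}{\mathcal{A}_{\mathrm{Sig}}}
\newcommand{\Wsig}{\widehat{\mathbb{W}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tu}{\mathtt{u}}
\newcommand{\tX}{\mathtt{X}}
\newcommand{\tJ}{\mathtt{J}}
\newcommand{\ew}{\varnothing}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bz}{\mathbf{0}}

\title{A Short Convergence Proof for the Signature Scheme\\
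in Linear-Quadratic Control with Brownian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aqsha, Bank and S\'anchez-Betancourt approximate a linear-quadratic (LQ) stochastic control problem by expanding the state and the control in the signature of the noise and truncating both expansions. The dynamics have constant coefficients, Brownian noise and a controlled drift. The cost is convex, with coefficients polynomial in time and a positive definite control weight. Their main theorem says that the values converge, and the optimal controls converge weakly, when first the state truncation and then the control truncation is removed. We give a short, self-contained proof that needs neither a density theorem for signatures nor growth estimates for signature coordinates. It rests on two facts: the truncated states are eventually Picard iterates, and a perturbation orthogonal to all signature controls can only raise the cost of a signature control. The proof gives strong $L^2$ convergence of the controls and works in any filtration in which the noise is a Brownian motion.
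\end{abstract}

\section{Introduction}

One way to solve a stochastic control problem numerically is to write the control as a linear combination of features of the driving noise and to optimise the coefficients. The iterated integrals of the noise, which make up its signature, were used as such features for optimal execution in \cite{KLP} and for general control problems in \cite{BBHRN}.

Aqsha, Bank and S\'anchez-Betancourt \cite{ABS} developed this approach for multi-dimensional linear-quadratic (LQ) problems with Brownian noise, constant coefficients in the dynamics and control in the drift. They keep iterated integrals of order at most $M$ in the control and of order at most $L$ in the state. For cost coefficients that are polynomial in time, the cost becomes an explicit quadratic polynomial in finitely many variables. Under the usual positivity conditions on the cost, their main result \cite[Theorem 3.11]{ABS} states that, as $L\to\infty$ and then $M\to\infty$, the minima converge to the value of the LQ problem and the minimisers converge weakly to the optimal control.

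The proof in \cite{ABS} has two substantial inputs. The first is the theory of infinite signature series of \cite{AGH}. It is applied after a growth bound for the coefficients of the state, and it justifies summing these series, multiplying them and taking expectations. The second is the density of signature controls among all square-integrable controls adapted to the noise. This is taken from \cite{CP}, where it is derived from a weighted Stone--Weierstrass theorem on a space of stopped rough paths and from Gaussian tail estimates.

In this paper we prove the theorem without either input. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We compare the truncated state directly with the solution of the stochastic differential equation (SDE). The errors satisfy a two-step Picard recursion, which makes them vanish (Lemma~\ref{lem:picard}). No infinite tensor is ever paired with the signature.
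\item We replace density by orthogonality. If a control is orthogonal to all signature controls, It\^o's product rule shows that its effect on the state is orthogonal to all signature coordinates (Lemma~\ref{lem:orth}). Such a component only adds cost, so the optimal control has none.
\item The same argument gives strong convergence of the controls. It also covers filtrations larger than that of the noise, where density can fail, provided the noise remains a Brownian motion.
\end{enumerate}
We use only textbook It\^o calculus, elementary Hilbert space theory and the density of polynomials in $L^2[0,T]$.

\paragraph{Related literature.}
Both inputs of \cite{ABS} have since been revisited. A quick proof of $L^2$-density at a fixed time, in the setting of Wiener chaos, is given in \cite[Proposition 4.10]{CFLLOT}, and approximation rates are obtained in \cite{HSSWZ}. Sharp truncation rates for Brownian signature series are derived in \cite{ABPR} from moment bounds for every coordinate. For convex problems parametrised by general features, \cite{KLLS} proves convergence to the optimum over the closure of the attainable states, with strong convergence under strong convexity. For signature features, that closure is identified there by a universality theorem. Inserting these results into \cite{ABS} would still leave a proof built on a density theorem and on growth estimates.

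Several of our ideas have precedents. The link between Picard iteration for linear equations and the signature is classical; see \cite{CK}. For convergence and error estimates for stochastic Taylor expansions, see \cite{BA,KP} and, for linear It\^o equations, \cite{FPL}. Splitting a quadratic cost into orthogonal parts is familiar from the separation principle \cite{Won}. The triangular system of moment equations in Lemma~\ref{lem:orth} resembles the equations for Wiener chaos coefficients in \cite{LMR}. The limit in $M$ is the standard Ritz--Galerkin argument \cite{Cea}. From \cite{ABS} we keep the scheme and two elementary arguments, both given in full below: the linear independence of the signature coordinates, and the passage from convergence of quadratic polynomials to convergence of their minimisers.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:problem} describes the problem and the scheme, and then states and proves the theorem. The scheme is unchanged, so we refer to \cite[Section 4]{ABS} for numerical experiments.

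\section{Notation for words and tensors}\label{sec:notation}

Fix $D\ge 1$ and consider words $\bw$ in the letters $\bz,\mathbf{1},\dots,\mathbf{D}$, including the empty word $\ew$. The letter $\bz$ will stand for time and the letter $\bi$ for the $i$-th Brownian component. (In \cite{ABS} the letters are numbered from $1$ to $D+1$.)

An $\R^n$-valued \emph{tensor} is a formal sum $\ell=\sum_{\bw}\ell^{\bw}\,\bw$ with $\ell^{\bw}\in\R^n$. Matrices act on it coefficient by coefficient. Its truncation $\ell^{\le m}$ keeps the words of length at most $m$, and $\ell$ is \emph{finite} if $\ell=\ell^{\le m}$ for some $m$. We write $\cT^m$ for the space of real tensors with $\ell=\ell^{\le m}$, and put $\cT^{-1}:=\{0\}$. Appending and removing a last letter are denoted by
\[
\ell\otimes\bj:=\sum_{\bw}\ell^{\bw}\,\bw\bj,\qquad
\ell|_{\bj}:=\sum_{\bw}\ell^{\bw\bj}\,\bw,
\]
so that
\begin{equation}\label{eq:last}
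\ell=\ell^{\ew}\,\ew+\sum_{j=0}^D \ell|_{\bj}\otimes\bj .
\end{equation}
The shuffle product $\shuffle$ is the bilinear product of finite real tensors with unit $\ew$ and
\[
\bw\bi\shuffle\bw'\bj=(\bw\shuffle\bw'\bj)\otimes\bi+(\bw\bi\shuffle\bw')\otimes\bj .
\]

\section{The control problem and its truncation}\label{sec:problem}

We introduce in turn the signature functionals, the state and the cost, and then prove the convergence theorem. Throughout, $T>0$, the filtered space $(\Omega,\mathcal F,\Fb,\Pb)$ satisfies the usual conditions, and $W=(W^1,\dots,W^D)$ is a standard $\Fb$-Brownian motion. We put $W^0_t:=t$ and write $\|\cdot\|$ for the norm of $L^2(\dd\Pb\otimes\dd t)$.

\subsection{Finite linear functionals of the signature}\label{sec:sig}

The time-extended signature is defined by the Stratonovich integrals
\[
\Wsig^{\ew}_t:=1,\qquad \Wsig^{\bw\bj}_t:=\int_0^t\Wsig^{\bw}_s\circ\dd W^j_s,\quad j=0,\dots,D.
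\]
For a finite tensor $\ell$, let $\langle\ell,\Wsig_t\rangle:=\sum_{\bw}\ell^{\bw}\,\Wsig^{\bw}_t$, and set
\[
\cS_m:=\{\langle\ell,\Wsig\rangle:\ell\in\cT^m\},\qquad \cS:=\bigcup_m\cS_m .
\]
The Stratonovich product rule and induction on word length give the classical identity \cite{Gai}
\begin{equation}\label{eq:shuffle}
\langle\ell,\Wsig_t\rangle\,\langle\ell',\Wsig_t\rangle=\langle\ell\shuffle\ell',\Wsig_t\rangle
\end{equation}
for finite real tensors. The word $\bz^{\otimes m}$ made of $m$ zeros has coordinate $t^m/m!$. In particular, $\cS$ is stable under multiplication by polynomials in $t$.

\begin{lemma}\label{lem:ito}
Let $m\ge0$, $\ell\in\cT^m$ and $f=\langle\ell,\Wsig\rangle$. Then
\begin{equation}\label{eq:ito}
\dd f_t=g^0_t\,\dd t+\sum_{i=1}^D g^i_t\,\dd W^i_t\qquad\text{with } g^0,\dots,g^D\in\cS_{m-1}.
\end{equation}
Moreover, $\E[\sup_{t\le T}f_t^2]<\infty$, and $\|f\|=0$ only if $\ell=0$.
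\end{lemma}

\begin{proof}
Pair \eqref{eq:last} with $\Wsig$ and convert to It\^o form. This gives $f_0=\ell^{\ew}$ and \eqref{eq:ito} with
\[
g^i=\langle\ell|_{\bi},\Wsig\rangle\quad(i\ge1),\qquad
g^0=\Big\langle\ell|_{\bz}+\frac12\sum_{i=1}^D(\ell|_{\bi})|_{\bi},\Wsig\Big\rangle .
\]
The other two claims are trivial for $m=-1$ and follow by induction. For integrability, use Doob's inequality. If $\|f\|=0$, the continuous process $f$ vanishes, and hence so do $f_0$ and all the $g^j$. The induction hypothesis gives first $\ell|_{\bi}=0$ for $i\ge1$ and then $\ell|_{\bz}=0$. Thus $\ell=0$ by \eqref{eq:last}.
\end{proof}

\subsection{The controlled linear SDE and its truncated expansion}\label{sec:state}

Let $\cA$ be the Hilbert space of $\Fb$-progressively measurable $\R^K$-valued processes $u$ with $\|u\|<\infty$. The \emph{signature controls} form the subspace $\ASig:=\cS^K$. For $u\in\cA$, the $\R^N$-valued state solves
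\begin{equation}\label{eq:state}
X^u_t=X_0+\int_0^t b\,u_s\,\dd s+\sum_{j=0}^D\int_0^t(c_j+Q_jX^u_s)\circ\dd W^j_s ,
\end{equation}
where $X_0,c_j\in\R^N$, $b\in\R^{N\times K}$ and $Q_j\in\R^{N\times N}$ are arbitrary constants. This is equation (3.1) of \cite{ABS} in matrix notation. In It\^o form it is again a linear SDE, so it has a unique solution, and $\E[\sup_{t\le T}|X^u_t|^2]<\infty$; see \cite[Chapter 1]{YZ}.

The response $Y^v:=X^{u+v}-X^u$ to a perturbation $v\in\cA$ does not depend on $u$ and is linear in $v$. With $\bar Q:=Q_0+\frac12\sum_{i=1}^DQ_i^2$, it solves
\begin{equation}\label{eq:response}
\dd Y^v_t=(\bar Q\,Y^v_t+b\,v_t)\,\dd t+\sum_{i=1}^DQ_iY^v_t\,\dd W^i_t,\qquad Y^v_0=0 .
\end{equation}
By the inequalities of Doob and Gronwall, $\E[\sup_{t\le T}|Y^v_t|^2]$ is at most a constant times $\|v\|^2$.

Now let $\tu\in(\cT^M)^K$ and $u=\langle\tu,\Wsig\rangle$. The scheme replaces \eqref{eq:state} by the tensor equation
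\begin{equation}\label{eq:tensor}
\tX=X_0\,\ew+b\,\tu\otimes\bz+\sum_{j=0}^D(c_j\,\ew+Q_j\tX)\otimes\bj ,
\end{equation}
which is equation (3.2) of \cite{ABS}. It sets $\tX^{\ew}=X_0$ and expresses $\tX^{\bw\bj}$ as an affine function of $\tX^{\bw}$ and $\tu^{\bw}$. It therefore defines $\tX$ recursively, and each coefficient of $\tX$ is affine in $\tu$. The \emph{truncated state} is
\[
X^{\tu,L}:=\langle\tX^{\le L},\Wsig\rangle\in\cS^N .
\]

\begin{lemma}\label{lem:picard}
For $\tu\in(\cT^M)^K$ and $u=\langle\tu,\Wsig\rangle$, we have
$\displaystyle\lim_{L\to\infty}\sup_{t\le T}\E\big[|X^u_t-X^{\tu,L}_t|^2\big]=0$.
\end{lemma}

\begin{proof}
Put $R^L:=X^u-X^{\tu,L}$ and let $L\ge M$. Truncating \eqref{eq:tensor} at level $L+1$ changes its right-hand side only by replacing $\tX$ with $\tX^{\le L}$. Pair the result with $\Wsig$ and subtract it from \eqref{eq:state} to get
\[
R^{L+1}_t=\sum_{j=0}^D\int_0^tQ_jR^L_s\circ\dd W^j_s .
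\]
In particular, $\dd[R^{L+1},W^i]_t=Q_iR^L_t\,\dd t$ for $i\ge1$. The same identity one level higher thus has the It\^o form
\[
R^{L+2}_t=\int_0^t\Big(Q_0R^{L+1}_s+\frac12\sum_{i=1}^DQ_i^2R^L_s\Big)\dd s+\sum_{i=1}^D\int_0^tQ_iR^{L+1}_s\,\dd W^i_s .
\]
By Cauchy--Schwarz and It\^o's isometry, the bounded functions $r_L(t):=\E[|R^L_t|^2]$ satisfy
\[
r_{L+2}(t)\le\kappa\int_0^t\big(r_{L+1}(s)+r_L(s)\big)\,\dd s,\qquad L\ge M,
\]
where $\kappa>0$ depends only on $T$ and the $Q_j$. Choose $\gamma$ such that $r_L(t)\le\gamma\,2^{-L}e^{6\kappa t}$ on $[0,T]$ for $L=M$ and $L=M+1$. Since $(2^{-L-1}+2^{-L})/6=2^{-L-2}$, this bound holds for all $L\ge M$ by induction.
\end{proof}

\subsection{The cost functional and its tensor form}\label{sec:cost}

The cost of $u\in\cA$ is $J(u):=\Phi(X^u,u)$, where
\begin{align*}
\Phi(X,u):=\E\bigg[&\int_0^T\Big\{X_t^\top A(t)X_t+u_t^\top B(t)u_t+2\,C(t)^\top X_t+2\,F(t)^\top u_t\Big\}\dd t\\
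&\quad+X_T^\top EX_T+2\,G^\top X_T\bigg].
\end{align*}
As in \cite{ABS}, the coefficients are deterministic, $A(t)$ and $E$ are symmetric positive semi-definite, and $B(t)$ is symmetric positive definite for $t\in[0,T]$. The functions $A,B,C,F$ are polynomials, written as $A(t)=\sum_mA_m\,t^m/m!$ and likewise for the others. We fix $\beta>0$ with $B(t)\ge\beta I$ on $[0,T]$. Note that $\Phi(\cdot,u)$ is continuous for the norm $\sup_{t\le T}\E[|X_t|^2]^{1/2}$ of Lemma~\ref{lem:picard}.

\subsubsection{The truncated cost}

For a matrix $H$ and a finite vector-valued tensor $\ell$ with components $\ell_n$, write $[\ell]_H:=\sum_{n,n'}H_{nn'}\,\ell_n\shuffle\ell_{n'}$. The truncated cost tensor of \cite{ABS} is
\begin{align*}
\tJ^L(\tu):={}&\Big\{\sum_m\bz^{\otimes m}\shuffle\Big([\tX^{\le L}]_{A_m}+[\tu]_{B_m}+2\,C_m^\top\tX^{\le L}+2\,F_m^\top\tu\Big)\Big\}\otimes\bz\\
&+[\tX^{\le L}]_E+2\,G^\top\tX^{\le L}.
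\end{align*}
All tensors here are finite. Under the pairing with $\Wsig$, shuffles become products by \eqref{eq:shuffle}, and appending $\bz$ becomes integration in time. By linearity of the expectation,
\begin{equation}\label{eq:truncated}
J^L(\tu):=\big\langle\tJ^L(\tu),\E[\Wsig_T]\big\rangle=\Phi\big(X^{\tu,L},\langle\tu,\Wsig\rangle\big).
\end{equation}

\subsubsection{Completing the square}

Since $X^u=X^0+Y^u$, with $X^0$ the state under the zero control, $J$ is the sum of a constant, a bounded linear functional on $\cA$ and the bounded quadratic form
\begin{equation}\label{eq:q}
q(v):=\E\bigg[\int_0^T\Big\{(Y^v_t)^\top A(t)Y^v_t+v_t^\top B(t)v_t\Big\}\dd t+(Y^v_T)^\top EY^v_T\bigg]\ \ge\ \beta\|v\|^2 .
\end{equation}
Thus $\sqrt q$ is an equivalent Hilbert norm on $\cA$. Represent the linear part of $J$ in the corresponding inner product, by Riesz's theorem, and complete the square. This gives $u^*\in\cA$ such that
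\begin{equation}\label{eq:square}
J(u)=J(u^*)+q(u-u^*),\qquad u\in\cA .
\end{equation}
In particular, $J$ is continuous and $u^*$ is the unique optimal control.

\subsection{Convergence of the truncated problem}

We can now state the main result. It is \cite[Theorem 3.11]{ABS} with strong convergence in place of weak convergence.

\begin{theorem}\label{thm:main}
Let $W$ be an $\Fb$-Brownian motion, and let the dynamics and the cost be as in Sections~\ref{sec:state} and~\ref{sec:cost}. For all $L,M\ge0$, the truncated cost \eqref{eq:truncated} has a unique minimiser $\tu^{L,M}$ in $(\cT^M)^K$. Moreover,
\[
\lim_{M\to\infty}\lim_{L\to\infty}\ \inf_{\tu\in(\cT^M)^K}\big\langle\tJ^L(\tu),\E[\Wsig_T]\big\rangle=\inf_{u\in\cA}J(u)
\]
and
\[
\lim_{M\to\infty}\lim_{L\to\infty}\langle\tu^{L,M},\Wsig\rangle=u^*\qquad\text{strongly in }L^2(\dd\Pb\otimes\dd t).
\]
\end{theorem}

The following lemma takes the place of a density theorem.

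\begin{lemma}\label{lem:orth}
If $v\in\cA$ is orthogonal to $\ASig$ in $L^2(\dd\Pb\otimes\dd t)$, then
\[
J(u+v)=J(u)+q(v)\qquad\text{for every $u$ in the closure of }\ASig .
\]
\end{lemma}

\begin{proof}
Write $Y=Y^v$. We claim that, for every $f\in\cS$,
\begin{equation}\label{eq:orth}
\E[f_t\,v_t]=0\ \text{ for almost every }t,\qquad \E[f_t\,Y_t]=0\ \text{ for every }t .
\end{equation}
Since $t^nf_t$ defines an element of $\cS$ for each $n$, the square-integrable function $t\mapsto\E[f_tv_t]$ is orthogonal to all polynomials on $[0,T]$. This proves the first identity.

The second is trivial on $\cS_{-1}=\{0\}$. Assume it on $\cS_{m-1}$, let $f\in\cS_m$, and put $y(t):=\E[f_tY_t]$. It\^o's product rule, applied to \eqref{eq:ito} and \eqref{eq:response}, gives
\[
y(t)=\int_0^t\Big(\bar Q\,y(s)+b\,\E[f_sv_s]+\E[g^0_sY_s]+\sum_{i=1}^DQ_i\,\E[g^i_sY_s]\Big)\dd s .
\]
Here the stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, because $f$, $g^i$ and $Y$ have square-integrable suprema. By the first identity and the induction hypothesis, only the term $\bar Q\,y(s)$ remains. Hence $y'=\bar Qy$ and $y(0)=0$, so $y=0$. This proves \eqref{eq:orth}.

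Now let $u=\langle\tu,\Wsig\rangle\in\ASig$ and $Z=X^{\tu,L}$. Expanding the squares,
\begin{align*}
&\Phi(Z+Y,u+v)-\Phi(Z,u)-q(v)\\
&\quad=2\,\E\bigg[\int_0^T\Big\{\big(A(t)Z_t+C(t)\big)^\top Y_t+\big(B(t)u_t+F(t)\big)^\top v_t\Big\}\dd t+(EZ_T+G)^\top Y_T\bigg].
\end{align*}
The coefficients are deterministic, and $\cS$ contains the constant $1$ and the components of $Z$ and $u$. So the right-hand side vanishes by \eqref{eq:orth}. Letting $L\to\infty$ and using Lemma~\ref{lem:picard}, we get $J(u+v)=J(u)+q(v)$. This extends to the closure of $\ASig$ because $J$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The limit in $L$.} Fix $M$, regard $\tu\in(\cT^M)^K$ as the finite vector of its coefficients, and put $J^\infty(\tu):=J(\langle\tu,\Wsig\rangle)$. The truncated and the exact state are both affine in $\tu$. By \eqref{eq:truncated}, for $0\le L\le\infty$ we may therefore write
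\[
J^L(\tu)=\tu^\top H_L\tu+2\,h_L^\top\tu+k_L,\qquad\text{where}\quad \tu^\top H_L\tu\ge\beta\,\|\langle\tu,\Wsig\rangle\|^2
\]
and $H_L$ is symmetric. The inequality holds because $A(t),E\ge0$ and $B(t)\ge\beta I$. By Lemma~\ref{lem:ito}, $H_L$ is positive definite. So $J^L$ has the unique minimiser $\tu^{L,M}=-H_L^{-1}h_L$ and the minimum $k_L-h_L^\top H_L^{-1}h_L$.

By Lemma~\ref{lem:picard}, $J^L\to J^\infty$ pointwise. The coefficients of a quadratic polynomial are fixed linear combinations of finitely many of its values, so $(H_L,h_L,k_L)\to(H_\infty,h_\infty,k_\infty)$. Consequently, as $L\to\infty$,
\[
\min_{(\cT^M)^K}J^L\to J(u^M),\qquad \|\langle\tu^{L,M},\Wsig\rangle-u^M\|\to0,
\]
where $u^M:=\langle\tu^{\infty,M},\Wsig\rangle$ minimises $J$ over $(\cS_M)^K$.

\emph{The limit in $M$.} Write $u^*=\bar u+v$, with $\bar u$ in the closure of $\ASig$ and $v$ orthogonal to $\ASig$. Lemma~\ref{lem:orth}, the optimality of $u^*$ and \eqref{eq:q} give
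\[
J(u^*)=J(\bar u)+q(v)\ge J(u^*)+\beta\|v\|^2 .
\]
Hence $v=0$, that is, $u^*$ lies in the closure of the increasing union of the spaces $(\cS_M)^K$. By \eqref{eq:q} and \eqref{eq:square},
\[
\beta\,\|u^M-u^*\|^2\le J(u^M)-J(u^*)=\min_{u\in(\cS_M)^K}q(u-u^*)\xrightarrow[M\to\infty]{}0 ,
\]
which proves both limits.
\end{proof}

\subsection{Beyond the Brownian filtration}

We close with two comments on the scope of the argument.
\begin{enumerate}
\item Theorem~\ref{thm:main} applies even when signature controls are not dense in $\cA$. For example, let $K=1$ and let $\Fb$ be generated by $W$ and an independent scalar Brownian motion $W'$. Then $W'$ is a non-zero admissible control orthogonal to $\ASig$. The proof only has to approximate the single control $u^*$, and Lemma~\ref{lem:orth} shows that this is possible.
\item Lemmas~\ref{lem:picard} and~\ref{lem:orth} rely on It\^o calculus in the filtration $\Fb$. They do not address fractional Brownian noise, which is explored numerically in \cite{ABS}. As in \cite{ABS}, the two limits are taken in the stated order, and we make no claim about a joint limit.
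\end{enumerate}

\end{document}
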